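# Learning Permutations in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that permutations of $n$ elements can be learned on-line with optimal regret in little more time than it takes to read the losses and write the predictions. If each of the $T$ loss matrices has at most $s\ge n$ non-zero entries, our algorithm has expected regret $O(n\sqrt{T\ln(2s/n)})$, which is the minimax rate. It spends $O(s\log^6(nT))$ expected amortized time per trial. Both bounds hold for every horizon and against adaptive adversaries, and no preprocessing is needed. When the loss counts misplaced elements, the time per trial drops from about $n^2$ to about $n$. The algorithm rests on two new tools. One draws a permutation whose expectation is exactly a given doubly stochastic matrix, in time sublinear in the size of the matrix. The other keeps a dense weight matrix nearly balanced while visiting few of its entries.

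**Keywords:** permutations, on-line learning, sublinear algorithms, doubly stochastic matrices, loop erasure

## 1. Introduction

Many assignment problems must be solved repeatedly, before their costs are known. Consider a dispatcher who sends $n$ drivers to $n$ depots every morning. In the evening she learns which assignment would have been right, and she pays one unit for each misplaced driver. Her *regret* is her total payment minus that of the best fixed assignment. Her decision and her feedback are each a list of $n$ numbers. We ask whether she can have optimal regret while doing only about $n$ work per day.

Helmbold and Warmuth (2009) introduced a general model for such problems, in which each trial has an $n\times n$ loss matrix. Their algorithm PermELearn has regret $O(n\sqrt{T\ln n})$ over $T$ trials. It keeps $n^2$ weights, balances them into a doubly stochastic matrix, and decomposes that matrix into permutations. This takes $O(n^6\log(nT))$ time per trial. Follow the Perturbed Leader (Kalai and Vempala, 2005) needs only one weighted matching per trial, but the regret bound they obtained for it is much larger. Their key open problem was to combine the smaller regret with the greater speed, and they proposed to do so by a suitable choice of perturbations.

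We reach that goal by another route, with a running time that can be improved only by logarithmic factors. Suppose each loss matrix has at most $s$ non-zero entries, where $n\le s\le n^2$. Theorems 8 and 9 show that our algorithm, LazyPerm, has

$$\text{expected regret } O\Big(n\sqrt{T\ln(2s/n)}\Big)\quad\text{and total expected time } O\big(sT\log^6(nT)\big). \tag{1}$$

Theorem 10 gives a matching lower bound on the regret for every $s$. The dispatcher's problem has $s=n$.

Progress since 2009 has brought the cost of a trial down to about $n^2$. Matrices can be balanced in almost linear time in their size (Chen et al., 2022), and Ballu and Berthet (2023) show that one normalization per trial suffices. Unbiased rounding to a permutation (Gandhi et al., 2006) can be done in nearly linear time in the number of non-zero weights (Kang and Payor, 2015). Neu and Bartók (2016) improved the regret bound for Follow the Perturbed Leader, which still perturbs all $n^2$ entries. Time $O(n\log n)$ is known for ranking losses that need only $n$ parameters (Ailon, 2013). We know of no earlier algorithm that, for $s=n$ and all horizons, combines even near-optimal regret with nearly linear time.

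There are two obstacles to going below $n^2$. The first is prediction, since the weight matrix is dense even when the losses are sparse. Goel et al. (2013) use random walks to find *some* permutation in the support of a doubly stochastic matrix from $O(n\log n)$ samples of its rows. A learner needs a permutation with the right *expectation*. Exact expectations have been studied in the related model of one coin per entry (Niazadeh et al., 2021). There Paes Leme and Niazadeh (2026) use $O(n^8\delta^{-2}\log(n/\delta))$ flips when all entries lie in $[\delta,1-\delta]$. Our Theorem 2 obtains the exact expectation from row samples in expected time $O(n\log^3n)$, for every doubly stochastic matrix.

The second obstacle is balancing. Correcting a single column sum changes all the row sums. We attach a price to each row and column, and let each weight respond to the prices only at the points of its own random grid. An adaptive adversary may try to collect many entries at their grid points. We prevent this by redrawing each part of each grid on its own time scale.

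Several ingredients are borrowed. The graph on which we walk is that of Goel et al. (2013). Decomposing a Markov chain into cycles by erasing loops is classical (Kalpazidou, 1995), and our random order of erasure is inspired by the random elimination of Kyng and Sachdeva (2016). Rare, expensive corrections are a familiar way to make a sampler exact (see, e.g., Göbel et al., 2024). Our price moves are a form of the constraint reduction of Cutkosky and Orabona (2018). Random grids appear in Kalai and Vempala's Follow the Lazy Leader. Shifted exponential weights are related to those of Ghai et al. (2020), and regret under sparse losses was studied for experts by Kwon and Perchet (2016).

Sections 2 and 3 give the notation and the protocol. Section 4 describes the algorithm, with one sampling lemma deferred to Appendix A. Section 5 bounds the regret and the running time, and Section 6 proves the lower bound. Section 7 discusses what remains open.

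## 2. Notation

We identify a permutation with its 0/1 matrix. A *partial permutation* is a 0/1 matrix with at most one 1 in each row and column. Its all-zero rows and columns are *free*. The letter $e$ always denotes an entry $(i,j)$. We write $A\bullet A'=\sum_eA_eA'_e$, $\|A\|_1=\sum_e|A_e|$, $x_+=\max\{x,0\}$ and $H_n=1+\frac12+\dots+\frac1n$. A *row sample* from a non-negative matrix $A$ is an independent draw of a column $j$ with probability proportional to $A_{i,j}$, for a non-zero row $i$ of our choice.

Real arithmetic, floors, exponentials, logarithms and uniform random numbers have unit cost. Constants hidden by $O(\cdot)$ are absolute. We use Wald's inequality without comment: if each call of a subroutine has expected cost at most $c$ given the past, then the expected total cost is at most $c$ times the expected number of calls.

## 3. On-line Protocol

The learner knows $n\ge2$, the sparsity $s\in[n,n^2]$ and the horizon $T$. (An unknown horizon is handled by the usual doubling.) Trial $t$ proceeds as follows.

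- The learner selects a random permutation $\widehat\Pi^t$.
- Nature selects $L^t\in[-1,1]^{n\times n}$ with at most $s$ non-zero entries.
- The learner receives the list of these entries and loses $\widehat\Pi^t\bullet L^t$.

Nature may know everything that has happened so far, including the learner's internal state, except for the random choices made in selecting $\widehat\Pi^t$. The expected regret is

$$\mathbb E\Big[\sum_{t=1}^T\widehat\Pi^t\bullet L^t-\mathcal L_{\rm best}\Big],\qquad\text{where }\ \mathcal L_{\rm best}=\min_\Pi\sum_{t=1}^T\Pi\bullet L^t .$$

The case $s=n^2$ contains the model of Helmbold and Warmuth. The number of elements misplaced relative to a correct permutation $\Pi$ is $n-\widehat\Pi\bullet\Pi$, so this loss is equivalent to $L=-\Pi$ and has $s=n$. Their loss motifs for top positions and for list search also have $s=O(n)$. Learning a matching, not necessarily perfect, in an arbitrary bipartite graph reduces to our problem by padding with zeros.

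## 4. LazyPerm Algorithm

LazyPerm maintains a non-negative matrix $X$ whose row and column sums it knows exactly. We first show how to predict from a doubly stochastic matrix, then how to predict from an unbalanced one, and finally how $X$ is updated.

### 4.1 Selecting a Permutation

A *circulation* is a probability distribution $\mu$ on the arcs of a finite directed multigraph, loops allowed, under which each vertex has equal incoming and outgoing mass. Its *stationary walk* starts at a vertex chosen according to this mass. It then repeatedly follows an outgoing arc chosen with probability proportional to $\mu$. The following lemma is proved in Appendix A.

**Lemma 1** *Given access to the stationary walk of a circulation $\mu$ on at most $n$ vertices, one can draw a (possibly empty) set of vertex-disjoint directed cycles that contains each arc $x$ with probability exactly $\mu(x)/4$. In expectation this uses at most $H_n$ arcs of the walk and $O(\log^2n)$ further time, given reusable arrays of size $O(n)$.*

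Let $W$ be doubly stochastic and let $M$ be a partial permutation with $f$ free rows. Form one vertex from each matched row and its column. If $f>0$, form one more vertex, the *hub*, from all free rows and columns. Each entry $(i,j)$ gives an arc of mass $W_{i,j}/n$ from the vertex of row $i$ to the vertex of column $j$.

Each vertex has as many rows as columns, so this is a circulation. Its walk starts at the vertex of a uniformly random row. To continue, it picks a uniformly random row of the current vertex and takes a row sample.

A *move* applies Lemma 1 and, for each arc $(i,j)$ returned, reassigns row $i$ to column $j$. A matched column receives a new row exactly when its old row is reassigned, so the result $M'$ is a partial permutation. It has one more matched row if the cycles visit the hub, and the same number otherwise. Row $i$ is reassigned to column $j$ with probability $W_{i,j}/(4n)$. Therefore

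$$\mathbb E[M'\mid M]=M+\frac{W-M}{4n},\qquad \Pr[f\text{ decreases by one}\mid M]=\frac f{4n}. \tag{2}$$

A *run* consists of $m_0=\lceil20n\ln(4n)\rceil$ moves starting from the zero matrix. By (2), its result $M$ satisfies

$$\mathbb E M=(1-\varepsilon)W,\qquad \varepsilon=\Big(1-\frac1{4n}\Big)^{m_0}\le(4n)^{-5}.$$

Each row is thus free with probability $\varepsilon$. The run *fails* if some row is free. The failure probability $q$ lies in $[\varepsilon,n\varepsilon]$, and by (2) it does not depend on $W$. Define the *residual* of $W$ as

$$W'=\frac{\mathbb E[M\,\mathbf 1_{\rm fail}]+\varepsilon W}{q},\qquad\text{so that}\qquad W=\mathbb E[M\,\mathbf 1_{\rm success}]+qW'. \tag{3}$$

The first equation shows that $W'$ is non-negative, and the second that it is doubly stochastic.

> **Algorithm 1** LazyPerm: Selecting a permutation
>
> **Require:** row samples from a doubly stochastic $W$
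>
> 1. Perform a run. If it succeeds, return its result.
> 2. Otherwise call Algorithm 1 on the residual $W'$, simulating its row samples as in the proof below.

**Theorem 2** *For every doubly stochastic $W$, Algorithm 1 returns a permutation $\widehat\Pi$ with $\mathbb E\widehat\Pi=W$. In expectation it uses $O(n\log^2n)$ row samples and $O(n\log^3n)$ further time.*

**Proof** To sample row $i$ of $W'$, perform a fresh run conditioned on failure. Return the column of row $i$ if it has one, and a fresh sample from row $i$ of $W$ otherwise. The second case has probability $\varepsilon/q$, so this gives the law in (3).

Although failure is rare, conditioning on it is cheap. By (2), the numbers $f_0,\dots,f_{m_0}$ of free rows form a Markov chain with known transitions. The probability of a run factors as

$$\prod_u\Pr[f_{u+1}\mid f_u]\cdot\prod_u\Pr[M_{u+1}\mid M_u,f_{u+1}].$$

We first draw the sequence $(f_u)$ conditioned on $f_{m_0}>0$, by dynamic programming in $O(nm_0)$ time. We then retry each move until its effect on $f$ is the prescribed one. A move that keeps $f$ needs at most $4/3$ attempts in expectation, and one that lowers $f$ needs $4n/f$. Thus a sample from $W'$ costs, in expectation, $O(n^2\log n)$ time and at most

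$$S=1+H_n\big(\tfrac43m_0+4nH_n\big)=O(n\log^2n)$$

samples from $W$. An ordinary run also uses at most $S$ samples in expectation. The crude bound $S\le60n^3$ gives $qS\le1/(16n)$.

Let $W^{(j)}$ be the $j$th iterated residual. The recursion reaches it with probability $q^j$. The run at that depth uses at most $S^{j+1}$ samples from $W$ in expectation. Its expected time is $O(n\log^3n)$ for $j=0$ and $O(S^jn^2\log n)$ for $j\ge1$. Summing the geometric series gives both cost bounds. Finally, (3) gives

$$\mathbb E\widehat\Pi=\sum_{j\ge0}q^j\big(W^{(j)}-qW^{(j+1)}\big)=W.\qquad\blacksquare$$

### 4.2 Dealing with Unbalanced Matrices

For a non-negative matrix $X$ with row sums $r_i$ and column sums $c_j$, define the *imbalance*

$$V(X)=2\sum_i|r_i-1|+\sum_j|c_j-1| .$$

The next lemma adapts the rounding of Altschuler et al. (2017) so that it needs no pass over the matrix.

**Lemma 3** *Suppose that $\|X\|_1=O(n)$, that the row and column sums of $X$ are known, and that a row sample takes $O(\log n)$ time. Then in expected time $O(n\log^3n)$ one can draw a permutation $\widehat\Pi$ with $\|\mathbb E\widehat\Pi-X\|_1\le V(X)$.*

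**Proof** Split row $i$ into $\max\{1,\lceil r_i\rceil\}$ proportional copies. The first has sum $\min\{r_i,1\}$ and the others share the rest equally. Split the columns in the same way, and add zero rows or columns to obtain a square matrix of order $O(n)$.

All its row and column sums are known and at most one. Let $d$ and $d'$ be the vectors of row and column deficits. They have the same total $\Delta$, and if $\Delta>0$ we add $d\,d'^{\top}/\Delta$. The result is doubly stochastic, and a row sample from it takes $O(\log n)$ time. Apply Theorem 2, keep the matched pairs that consist of two first copies, and complete them arbitrarily to a permutation $\widehat\Pi$.

Let $Y_{i,j}=X_{i,j}/(\max\{1,r_i\}\max\{1,c_j\})$. Then $Y\le X$ and $Y\le\mathbb E\widehat\Pi$ entrywise. Since $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$,

$$\|X-Y\|_1\le\sum_i(r_i-1)_++\sum_j(c_j-1)_+ .$$

Hence

$$\|\mathbb E\widehat\Pi-X\|_1\le(n-\|Y\|_1)+\|X-Y\|_1=\sum_j(1-c_j)+2\|X-Y\|_1\le V(X).\qquad\blacksquare$$

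### 4.3 Updating the Weights

Set

$$\sigma=\ln(2s/n),\qquad\Lambda=\lceil\ln(nT)\rceil,\qquad k=sB\Lambda^3/n,$$

where $B=2^m$ is the least power of two that is at least $\sqrt{T/\sigma}$. We assume $T\ge256\sigma$, since otherwise any fixed prediction satisfies (1). Then $16\le B\le T$, $\sigma\le\Lambda$ and $m=O(\Lambda)$.

**The weight function.** In place of an exponential we use the function $w$ defined by

$$w(0)=\frac1n,\qquad w'=-\frac1B\min\Big\{w,\ \frac{w+n/s}{\Lambda}\Big\}. \tag{4}$$

It has an exponential piece and a shifted exponential piece, so $w$, its inverse and its integral have closed forms. Three properties follow directly from (4).

- **(W1)** We have $w/(\Lambda B)\le-w'\le w/B$, and $w$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Shifting the argument by $d$ changes $w$, and therefore also $w'$, by a factor of at most $\exp(|d|/B)$.
- **(W2)** The same shift changes $w+n/s$ by a factor of at most $\exp(|d|/(\Lambda B))$.
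- **(W3)** Where $w(\theta)\le1/k$, it is a constant multiple of $\exp(-\theta/B)$.

**Prices.** Row $i$ has an integer price $a_i$ and column $j$ has an integer price $b_j$. For $e=(i,j)$ let $p_e=a_i+b_j$. Each entry has a cumulative loss $C_e$ and a *reference loss* $\bar C_e$. All of these start at zero. The *ideal weight* and the *height* of $e$ are

$$W_e=w(C_e+p_e),\qquad y_e=k\,w(\bar C_e+p_e).$$

**Grids.** For each integer $h\ge1$, entry $e$ has a *threshold* $\tau_{e,h}$, drawn independently and uniformly from $[h,h+1)$. The *grid point* $g_{e,h}$ is the price at which the height equals this threshold, that is, $kw(\bar C_e+g_{e,h})=\tau_{e,h}$.

The grid cuts the line into bounded cells $(g_{e,h+1},g_{e,h}]$ and the outer cell $(g_{e,1},\infty)$. Let $Z_e(\cdot)$ be the step function that is zero on the outer cell and equals the average of $w(C_e+\cdot)$ on each bounded cell. The algorithm's matrix is

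$$X_e=Z_e(p_e)+F_e,\qquad\text{where }F_e=\min\{w(p_e),1/k\}. \tag{5}$$

The first term is sparse and rarely changes. The second is dense but depends only on the prices. Its purpose is to make the many light entries visible in the row and column sums.

For $0\le\ell<m$, *band* $\ell$ consists of the indices $2^\ell\le h<2^{\ell+1}$. Its *period* is $P_\ell=\Lambda^2B^2/2^\ell$, which is a multiple of $B$.

> **Algorithm 2** LazyPerm: Update step $u$
>
> **Require:** loss matrix $L$
>
> 1. For each $\ell<m$ such that $P_\ell$ divides $u-1$, redraw band $\ell$ of every entry.
> 2. Let $X^u$ be the matrix (5), with row sums $r_i$ and column sums $c_j$.
> 3. Add $2$ to $a_i$ if $r_i>1$, and subtract $2$ otherwise. Add $1$ to $b_j$ if $c_j>1$, and subtract $1$ otherwise.
> 4. Add $L$ to $C$.
> 5. *Reset* each entry with $|C_e-\bar C_e|\ge B$: move $\bar C_e$ by $B$ towards $C_e$ and redraw all thresholds of $e$.

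In step 1, line 1 is the initial draw of the bands. After trial $t$, LazyPerm performs a *block* of $\Lambda$ update steps, each with the matrix $L^t$. It picks one step of the block uniformly at random, and at line 2 of that step it applies Lemma 3 to obtain $\widehat\Pi^{t+1}$. The first prediction is arbitrary. Section 5.4 shows how to carry all this out without visiting every entry.

## 5. Bounds for LazyPerm

Both the regret and the running time depend on how many grid points lie close to the current prices. The grids cannot simply stay fixed, because nature could give large weight to just those entries whose grid points line up. Nor can they be redrawn often, because each redraw costs regret. The schedule in Algorithm 2 lies between these extremes. We first bound the total weight, then count nearby grid points, and then use that count twice.

### 5.1 Bounding the Weights

At all times $|C_e-\bar C_e|<B+1$, and just after a reset $|C_e-\bar C_e|<1$. An entry therefore receives a non-zero loss in at least $B$ steps before its first reset and between any two resets. The total number of resets is at most

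$$s\Lambda T/B\le s\Lambda\sigma B\le nk. \tag{6}$$

**Lemma 4** *At all times $y_e/3\le kW_e\le3y_e$, and $w(C_e+\cdot)$ varies by at most $6/k$ on each cell. Consequently $|Z_e(x)-w(C_e+x)|\le6/k$ for all $x$, and $|X_e-W_e|\le7/k$.*

**Proof** By (W1), replacing $\bar C_e$ by $C_e$ changes $w$ and $w'$ by a factor of at most $\exp(17/16)<3$. The function $w(\bar C_e+\cdot)$ varies by at most $2/k$ on each cell. This includes the outer cell, on which it tends to zero. Finally, $0\le F_e\le1/k$. $\blacksquare$

**Lemma 5** *At the start of every step, $\sum_eF_e\le2n$ and $\sum_ey_e\le228nk$. Moreover $\sum_eW_e=O(n)$ and $\|X^u\|_1=O(n)$.*

**Proof** We show by induction that every row satisfies

$$\sum_j\big(F_{i,j}+(W_{i,j}-12/k)_+\big)\le2. \tag{7}$$

Initially $F_e,W_e\le1/n$. Redraws and resets do not affect (7). If $r_i>1$, then each $p_e$ in the row rises by at least one and each $C_e$ falls by at most one, so no term increases. If $r_i\le1$, then $F_e$ and $W_e$ grow by a factor of at most $\exp(4/B)\le2$. By Lemma 4, the new left side is then at most

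$$2\sum_j\big(F_{i,j}+(W_{i,j}-6/k)_+\big)\le2r_i\le2 .$$

This proves (7). We now divide the entries into three groups.

- If $y_e\ge72$, then $y_e\le6k(W_e-12/k)$. These heights sum to at most $12nk$.
- The entries with $y_e<72$ that have ever been reset contribute at most $72nk$, by (6).
- The remaining entries have $\bar C_e=0$, so $y_e\le72\min\{y_e,1\}=72kF_e$. They contribute at most $144nk$.

For the last claim, $W_e\le3y_e/k$. Also $Z_e(p_e)$ vanishes unless $y_e\ge1$, so Lemma 4 gives $Z_e(p_e)\le9y_e/k$. $\blacksquare$

### 5.2 Counting Nearby Thresholds

Call the threshold $\tau_{e,h}$ *$d$-near* if $B|\ln(y_e/\tau_{e,h})|\le d$. By (W1), line 3 changes $B\ln y_e$ by at most 3, so it can cross only 3-near thresholds. Let $N_u(d)$ be the number of $d$-near thresholds at line 2 of step $u$.

**Lemma 6** *For every strategy of nature, every step $u$ and every $1\le d\le3B$,*

$$\mathbb E\,N_u(d)=O(nkd/B).$$

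**Proof** Let $I(y)=[y\exp(-d/B),\,y\exp(d/B)]$. This interval lies within $[y/21,21y]$ and has length $|I(y)|\le7yd/B$. A threshold of $e$ is $d$-near exactly when it lies in $I(y_e)$.

An entry with a near threshold of index $h\ge B$ has $y_e\ge B/21$. It therefore has at most $|I(y_e)|+2\le49y_ed/B$ near thresholds. By Lemma 5 these add up to $O(nkd/B)$. It remains to count the near thresholds in the bands.

Let $u_\ell\le u$ be the last step at which line 1 redrew band $\ell$. Call a draw of a threshold in band $\ell$ *recent* if it was made in that redraw or later, but before line 2 of step $u$. Every current threshold in a band comes from a recent draw.

The vector of all $2n$ prices lies in $Q=\{-2\Lambda T,\dots,2\Lambda T\}^{2n}$. Fix $z\in Q$, and let $z_e$ be the price it gives to entry $e$. The *$z$-height* of a draw for $e$ is $y=kw(\bar C_e+z_e)$, using the reference loss in force when the draw is made. The draw *hits* if it falls in $I(y)$. Given the past, a draw of index $h$ hits with probability $\pi=|I(y)\cap[h,h+1)|$.

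Let $J(z)$ be the number of recent hits, and let $G(z)$ be the sum of $\pi$ over the recent draws. Since $1-\pi+\pi\exp(1)\le\exp(2\pi)$, conditioning on one draw at a time gives

$$\mathbb E\exp\big(J(z)-2G(z)\big)\le1 .$$

Summing over $z$ and applying Jensen's inequality,

$$\mathbb E\max_{z\in Q}\big(J(z)-2G(z)\big)\le\ln|Q|=O(n\Lambda)=O(nk/B). \tag{8}$$

Now let $z$ be the actual price vector at line 2 of step $u$. The number of near thresholds in the bands is at most $J(z)$. By (8), it suffices to show that $G(z)=O(nkd/B)$ always holds.

Group the recent draws into *batches*, each of which draws one whole band of one entry. A batch in band $\ell$ with $z$-height $y$ contributes $|I(y)\cap[2^\ell,2^{\ell+1})|$ to $G(z)$. This is zero unless $y\le42\cdot2^\ell$, so it is always $O(2^\ell d/B)$. If entry $e$ was reset $j$ times in steps $u_\ell,\dots,u-1$, then it has $j+1$ recent batches in band $\ell$.

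First consider the pairs $(e,\ell)$ with $j\le1$. Their batches have distinct reference losses among $\bar C_e-B$, $\bar C_e$ and $\bar C_e+B$, where $\bar C_e$ is the current value. The three corresponding heights are each at most $3y_e$. The bands are disjoint, so all such batches of $e$ together contribute at most $3\cdot7\cdot3y_ed/B$. By Lemma 5 the sum over $e$ is $O(nkd/B)$.

Next fix $\ell$ and consider the entries with $j\ge2$. Each of them received at least $(j-1)B$ non-zero losses in a window of fewer than $P_\ell$ steps. Since $j+1\le3(j-1)$, they have at most

$$\frac{3sP_\ell}{B}=\frac{3nk}{\Lambda2^\ell}$$

recent batches in band $\ell$. These contribute $O(nkd/(\Lambda B))$. Summing over the $m=O(\Lambda)$ bands completes the proof. $\blacksquare$

### 5.3 Bounding the Regret

Write $L^{(u)}$ for the loss matrix of step $u$. The next lemma shows that the price moves pay for the imbalance.

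**Lemma 7** *For every strategy of nature,*

$$\mathbb E\Big[\frac1\Lambda\sum_{u=1}^{\Lambda T}\big(X^u\bullet L^{(u)}+V(X^u)\big)-\mathcal L_{\rm best}\Big]=O(nB\sigma+nT/B).$$

**Proof** Define

$$\omega(\theta)=\int_\theta^\infty w(x)\,dx,\qquad\phi_e=\int_{p_e}^\infty Z_e(x)\,dx,\qquad\psi_e=\int_{p_e}^\infty\min\{w(x),1/k\}\,dx .$$

Our potential is

$$\Phi=\sum_e(\phi_e+\psi_e)+\sum_ia_i+\sum_jb_j .$$

We need two estimates:

$$|\phi_e-\omega(C_e+p_e)|\le\frac{18\Lambda B}k,\qquad\Big|\frac{\partial\phi_e}{\partial C_e}+W_e\Big|\le\frac{12}k. \tag{9}$$

For the first, the functions $Z_e$ and $w(C_e+\cdot)$ have equal integrals over each whole bounded cell. Such a cell has length at most $\Lambda B\ln3$, by (W1) and $\tau_{e,h+1}\le3\tau_{e,h}$. By Lemma 4, a partial bounded cell contributes an error of at most $12\Lambda B/k$. The outer cell contributes at most $6\Lambda B/k$, because $\omega\le\Lambda Bw$.

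For the second, suppose $p_e\in(g_{e,h+1},g_{e,h}]$. Then

$$\phi_e=\alpha\,\omega(C_e+g_{e,h+1})+(1-\alpha)\,\omega(C_e+g_{e,h})-\omega(C_e+g_{e,1}),$$

where $\alpha\in[0,1]$ does not depend on $C_e$. Differentiate and apply Lemma 4. In the outer cell, $\phi_e=0$ and $W_e\le6/k$. This proves (9).

We now follow $\Phi$ through Algorithm 2.

*Line 3.* Each $p_e$ moves by some $\delta_e$ with $|\delta_e|\le3$. The jumps of $Z_e$ are at most $12/k$, and the integrand of $\psi_e$ changes by a factor of at most $\exp(3/B)$ over this distance. So $\sum_e(\phi_e+\psi_e)$ increases by at most

$$-\sum_eX^u_e\delta_e+36N_u(3)/k+O(n/B).$$

By the choice of signs in line 3, the first term together with the change in $\sum_ia_i+\sum_jb_j$ equals $-V(X^u)$.

*Line 4.* During lines 3 and 4, each $W_e$ stays within a factor $\exp(4/B)$ of its value at line 2. By (9) and Lemmas 4 and 5, $\Phi$ increases by at most

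$$-X^u\bullet L^{(u)}+19s/k+O(n/B)=-X^u\bullet L^{(u)}+O(n/B).$$

*Line 5.* A reset leaves $\omega(C_e+p_e)$ unchanged, so by (9) it changes $\Phi$ by at most $36\Lambda B/k$. There are at most $s\Lambda T/B$ resets, which contribute $O(nT/B)$ in all.

*Line 1.* Redrawing band $\ell$ also changes each $\phi_e$ by at most $36\Lambda B/k$. It affects $\phi_e$ only if $y_e\ge\max\{1,2^\ell-1\}\ge2^{\ell-1}$. By Lemma 5 there are $O(nk/2^\ell)$ such entries. After the initial draw, the band is redrawn at most $\Lambda T/P_\ell$ times. It therefore contributes $O(nT/B)$, and all bands together contribute $O(n\Lambda T/B)$.

Adding these up gives

$$\sum_u\big(X^u\bullet L^{(u)}+V(X^u)\big)\le\Phi_{\rm start}-\Phi_{\rm end}+O\Big(\frac{n\Lambda T}B\Big)+\frac{36}k\sum_uN_u(3). \tag{10}$$

By Lemma 6, the last term has expectation $O(n\Lambda T/B)$.

At the start, $\psi_e\le\omega(0)\le\Lambda B/n$. If $k<n$ then $\phi_e=0$, and otherwise $\phi_e\le19\Lambda B/n$ by (9). Thus $\Phi_{\rm start}\le20n\Lambda B$.

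Let $\theta_1$ satisfy $w(\theta_1)=1$. The convex function $\omega(\theta)+\theta$ is minimized at $\theta_1$, so it is everywhere at least $\theta_1$. By (4),

$$-\theta_1\le B\int_{1/n}^1\Big(\frac1x+\frac\Lambda{x+n/s}\Big)dx\le B\ln n+\Lambda B\sigma=O(\Lambda B\sigma).$$

Let $U$ be a best permutation. The sum of all prices equals $\sum_{e\in U}p_e$, and all $\phi_e$ and $\psi_e$ are non-negative. Using (9),

$$\Phi_{\rm end}\ge\sum_{e\in U}(\phi_e+p_e)\ge\sum_{e\in U}\Big(\theta_1-C_e-\frac{18\Lambda B}k\Big)\ge-\Lambda\mathcal L_{\rm best}-O(n\Lambda B\sigma).$$

Substitute into (10) and divide by $\Lambda$. $\blacksquare$

**Theorem 8** *For all $n\ge2$, all $n\le s\le n^2$, all $T$ and every strategy of nature, the expected regret of LazyPerm is $O\big(n\sqrt{T\ln(2s/n)}\big)$.*

**Proof** Let $t\ge2$. The random choices used to select $\widehat\Pi^t$ are independent of $L^t$ and of the matrices of block $t-1$. By Lemma 3,

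$$\mathbb E[\widehat\Pi^t\bullet L^t]\le\mathbb E\Big[\frac1\Lambda\sum_{u\in\text{block }t-1}\big(X^u\bullet L^t+V(X^u)\big)\Big].$$

For such a step $u$ we have $L^t=L^{(u+\Lambda)}$. Over $\Lambda$ steps, $C_e+p_e$ moves by at most $4\Lambda$. By (W2) and Lemma 4,

$$|X^{u+\Lambda}_e-X^u_e|\le\frac{14}k+O\Big(\frac{W_e+n/s}B\Big),$$

where $W_e$ is taken at the start of step $u$. Summing over the at most $s$ non-zero entries of $L^t$ and using Lemma 5 gives

$$X^u\bullet L^t\le X^{u+\Lambda}\bullet L^{(u+\Lambda)}+O(n/B).$$

Now sum over $t$ and apply Lemma 7. The first trial and the first block add $O(n)$, and the unused imbalances of the last block are non-negative. The expected regret is therefore $O(nB\sigma+nT/B)=O(n\sqrt{T\sigma})$. $\blacksquare$

### 5.4 Bounding the Running Time

**Theorem 9** *LazyPerm can be implemented so that, against every strategy of nature, its total expected time is $O(sT\log^6(nT))$, including initialization.*

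**Proof** Call any work costing $O(\Lambda)$ an *operation*.

*Single entries.* A balanced search tree holds $C_e$, $\bar C_e$ and the reset count of each entry that has received a non-zero loss. A threshold is generated when first needed. It is stored under $e$, $h$, the reset count of $e$, and the redraw count of its band if it has one. This has the same law as drawing thresholds at the times stated in Algorithm 2. The thresholds adjacent to $y_e$ have indices within one of $\lfloor y_e\rfloor$. So one operation computes $Z_e(p_e)$ or tests whether $e$ has a $d$-near threshold.

*The matrix $F$.* In each step we sort the columns by price and form prefix sums of $\exp(-b_j/B)$. In each row, the entries of $F$ equal to $1/k$ form a prefix. By (W3), the rest are proportional to $\exp(-b_j/B)$. Binary search then gives a row sum or a row sample in $O(\log n)$ time. Column sums are symmetric.

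*The matrix $Z$.* We keep the non-zero values $Z_e(p_e)$ in one balanced tree per row, with subtree sums, and we keep their column totals. Changing a value or sampling a row takes $O(\log n)$ time. Lemma 3 therefore applies, and each prediction takes $O(n\log^3n)$ expected time. Lines 4 and 5 affect at most $s$ values. It remains to find the values affected by lines 1 and 3.

*The lists.* We keep lists $A_0,\dots,A_m$ of entries. After line 1 of step $u$, every $A_j$ such that $2^j$ divides $u-1$ is rebuilt, in decreasing order of $j$. It then holds exactly the entries that have a $(3\cdot2^j)$-near threshold. An entry that is reset is appended to all lists. Line 3 can change $Z_e(p_e)$ only for $e\in A_0$, so we recompute those values.

When $B$ divides $u-1$, we rebuild $A_m$ and the trees for $Z$ from scratch. This covers every redraw in line 1. Only entries with $y_e\ge1/21$ matter, and each of them is of one of two kinds.

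- It has been reset at some time. We keep a list of these entries, of which there are at most $nk$.
- It has $F_e\ge1/(21k)$. By Lemma 5 there are at most $42nk$ such entries, and they can be read off the sorted prices.

So this rebuild takes $O(nk)$ operations once in $B$ steps.

For $j<m$, we rebuild $A_j$ by filtering $A_{j+1}$. This misses nothing. The list $A_{j+1}$ was rebuilt at most $2^j$ steps earlier, and line 1 has redrawn nothing since. An entry that now has a $(3\cdot2^j)$-near threshold has either been reset in the meantime or had a $(3\cdot2^{j+1})$-near threshold then.

*The total.* Each version of each list is scanned at most twice. There are at most $2\Lambda T/2^j$ versions of $A_j$. By Lemma 6, each starts with expected size $O(nk2^j/B)=O(s\Lambda^32^j)$. Resets add at most $s\Lambda T/B$ items to $A_j$ over all its versions. Each of the $O(\Lambda)$ lists thus accounts for $O(s\Lambda^4T)$ expected operations, and so do the rebuilds from scratch. The total expected time is $O(s\Lambda^6T)$, which dominates all other costs. $\blacksquare$

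## 6. Lower Bounds

Reading the loss matrices can take $sT$ time, so Theorem 9 is within logarithmic factors of the input size. For the regret, we adapt the disjoint permutations of Helmbold and Warmuth (2009) to sparse losses.

**Theorem 10** *There is an absolute constant $c>0$ such that for all $n\ge2$, all $n\le s\le n^2$ and all sufficiently large $T$, every algorithm has expected regret at least $c\,n\sqrt{T\ln(2s/n)}$ on some loss sequence.*

**Proof** Let $d=\lfloor s/n\rfloor$, and suppose first that $d\ge2$. Take $d$ distinct cyclic shifts $\Pi^1,\dots,\Pi^d$. Set $L^t=-\sum_i\xi_{t,i}\Pi^i$, where the $\xi_{t,i}$ are independent fair bits. Every entry has mean at least $-1/2$, so every algorithm has expected loss at least $-nT/2$.

On the other hand, $\mathcal L_{\rm best}\le-n\max_i\sum_t\xi_{t,i}$. The expected maximum of $d\ge2$ independent standard normal variables is $\Omega(\sqrt{\ln d})$. By the central limit theorem, $\mathbb E\max_i\sum_t\xi_{t,i}=T/2+\Omega(\sqrt{T\ln d})$ for large $T$. The claim follows because $2s/n\le d^3$.

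If $d=1$, use two shifts and set $\xi_{t,2}=1-\xi_{t,1}$. Each loss matrix then has $n$ non-zero entries, and the same argument gives $\Omega(n\sqrt T)$. $\blacksquare$

## 7. Conclusions

We have shown that optimal worst-case regret for permutations costs only polylogarithmically more time than input and output. The learner solves no weighted matching problem, never balances its matrix to convergence, and never computes a full Birkhoff decomposition. Theorem 2 applies outside learning as well. For example, given the adjacency arrays of a regular bipartite graph, it finds in expected time $O(n\log^3n)$ a perfect matching that contains every edge with the same probability.

Our result has limits. The regret bound depends on $T$, whereas PermELearn's bound improves when the best permutation has small loss. We do not know whether that refinement is possible at our speed. We also do not simulate the PermELearn matrix by additive noise, which was the method Helmbold and Warmuth proposed. Our time bounds assume real arithmetic, and the constants and logarithmic factors are too large for the algorithm to be practical as it stands.

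Finally, some natural losses are dense but have short descriptions. An example is the total distance of the elements from their correct positions. It is open whether these can be learned optimally, at every horizon, in time nearly linear in $n$.

## Appendix A. Sampling Cycles from a Circulation

Here we prove Lemma 1. The idea is to erase the loops of the stationary walk in an order that lets each erasure be determined from a short piece of the walk.

Discard arcs and vertices of zero mass, and let $\nu(v)$ be the mass of vertex $v$. For a finite walk $\gamma$, let $\Pr(\gamma)$ be the probability that the stationary walk begins with $\gamma$. In sums, a walk stands for its vector of arc counts.

**Erasing loops in a fixed order.** Fix a linear order on the vertices. A walk with at least one arc is a *valley* if all its interior vertices are strictly lower than both endpoints. For each valley $\gamma$ we recursively define a walk $Q(\gamma)$ with the same endpoints, and we let $R(\gamma)$ be its chronological loop erasure. Thus $R(\gamma)$ is a simple path, which is empty if $\gamma$ is closed.

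If $\gamma$ is a single arc, let $Q(\gamma)=\gamma$. Otherwise cut $\gamma$ at every visit to its highest interior vertex. The pieces are valleys, and all but the first and last are closed. Let $Q(\gamma)$ be $R(\text{first piece})$ followed by $R(\text{last piece})$.

The erased arcs form the multiset $K(\gamma)=Q(\gamma)-R(\gamma)$. In it, each vertex has equal in-degree and out-degree. These degrees are at most two, because $Q(\gamma)$ is a single arc or consists of two simple paths.

Write $\beta\sqsubseteq\gamma$ for the occurrences of valleys as contiguous parts of $\gamma$, including $\gamma$ itself. We claim that

$$\gamma=R(\gamma)+\sum_{\beta\sqsubseteq\gamma}K(\beta). \tag{11}$$

This is clear for a single arc. Otherwise, every proper part $\beta$ has an endpoint in the interior of $\gamma$. So $\beta$ cannot have the highest interior vertex of $\gamma$ in its own interior, and it lies within one piece. Add (11) over the pieces. Their paths $R$ sum to $Q(\gamma)=R(\gamma)+K(\gamma)$, which proves the claim by induction.

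**Taking expectations.** The graph of a circulation splits into strongly connected components with no arcs between them. Let $z$ be the highest vertex of a component. The random walk from $z$ up to its first return is a closed valley.

We use the standard fact that this excursion departs from each vertex $v$ of the component $\nu(v)/\nu(z)$ times in expectation (Norris, 1997, Section 1.7). A valley that starts during the excursion also ends during it, since $z$ cannot be in its interior. By the Markov property, each valley $\beta$ of the component occurs $\Pr(\beta)/\nu(z)$ times in expectation. In particular this holds for single arcs. Take expectations in (11), multiply by $\nu(z)$ and sum over the components. This gives

$$\mu=\sum_{\text{valleys }\beta}\Pr(\beta)\,K(\beta). \tag{12}$$

**Averaging over orders.** Call a walk *eligible* if it has at least one arc and neither endpoint occurs in its interior. Suppose it has $d$ distinct interior vertices. Under a uniformly random order, it is a valley with probability

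$$\rho(\gamma)=\frac1{d+1}\ \text{ if it is closed},\qquad\rho(\gamma)=\frac2{(d+1)(d+2)}\ \text{ otherwise}.$$

Given that it is a valley, the order of its interior vertices is uniform, and $K(\gamma)$ depends only on that order. Let $\bar K(\gamma)$ be the resulting average. Averaging (12) gives

$$\mu=\sum_{\text{eligible }\gamma}\Pr(\gamma)\,\rho(\gamma)\,\bar K(\gamma). \tag{13}$$

**The procedure.**

1. Draw an integer $D\ge0$ with $\Pr[D\ge d]=1/(d+1)$.
2. Run the stationary walk $v_0,v_1,\dots$ until it returns to $v_0$ or has visited $D+1$ distinct vertices other than $v_0$. Call this walk $\gamma$.
3. If $\gamma$ is closed, return the empty set with probability $1/2$.
4. Order the interior vertices uniformly at random, below the endpoints, and compute $K(\gamma)$.
5. Split $K(\gamma)$ into two sets of vertex-disjoint cycles, and return one of them uniformly at random.

To perform the split, add a dummy loop at each vertex of out-degree one. The bipartite multigraph that joins tails to heads is then 2-regular. Colouring its even cycles alternately gives two perfect matchings. Once the dummy loops are removed, each is a set of vertex-disjoint directed cycles.

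The walk in line 2 is always eligible. A given closed eligible walk with $d$ distinct interior vertices requires $D\ge d$. A given open one requires $D=d$, which has probability $1/((d+1)(d+2))$. In both cases the walk reaches line 4 with probability $\Pr(\gamma)\rho(\gamma)/2$. By (13), the output has expectation $\mu/4$. It contains each arc at most once, so it has the required inclusion probabilities.

**The length of the walk.** The walk has more than $t$ arcs exactly when $v_0\notin\{v_1,\dots,v_t\}$ and $|\{v_1,\dots,v_t\}|\le D$. Its expected length is therefore

$$\sum_{t\ge0}\mathbb E\,\frac{\mathbf 1[v_0\notin\{v_1,\dots,v_t\}]}{|\{v_0,\dots,v_t\}|}.$$

Truncate the sum at any $t_0$. By stationarity, we may replace $(v_0,\dots,v_t)$ in term $t$ by $(v_{t_0-t},\dots,v_{t_0})$. Now read the walk backwards from $v_{t_0}$. A term is non-zero exactly when a new vertex appears, and the $j$th new vertex contributes $1/j$. So the sum is at most $H_n$.

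**The time.** Each call in the recursion for $K(\gamma)$ takes time linear in the length of its piece, apart from its recursive calls. Fix an arc of $\gamma$ and consider the nested pieces that contain it. Passing from a piece to its parent moves at least one endpoint outwards. The new endpoint is higher than every vertex between it and the arc, so it is a new record in a scan outwards from the arc.

Under a random order, the expected number of records among the interior vertices on either side is at most $H_n$. Given $\gamma$, each arc therefore lies in $O(\log n)$ pieces in expectation. The expected time is $O(H_n\log n)=O(\log^2n)$. $\blacksquare$
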